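# HOW FAST CAN A KRIGING TREND BE SELECTED? A SHARP BOUND OVER ALL DESIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The oracle properties of penalized blind kriging are stated at the root-$N$ rate, for $N$ runs on a complete lattice. We determine how far a change of design can improve this rate. The correlation is a product of $m$ factors, each power exponential with exponent below two, or Matérn with non-integer smoothness. Every trend function then obeys a dichotomy. Either a fixed number of runs, $2^m$ in the power exponential case, can be placed to give arbitrarily large information about its coefficient, or no design gives more than order $N(\log N)^{m-1}$ and no complete lattice gives more than order $N$. In every such model some trend attains the order $N(\log N)^{m-1}$. The resulting lower bound for variable selection also covers sequential designs. For the product exponential correlation with $m\ge2$, we construct candidates that satisfy the root-$N$ condition on equispaced lattices, together with Latin hypercube designs on which the adaptive Lasso attains the faster, optimal rate.

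*Key words and phrases:* Computer experiment, fixed-domain asymptotics, Latin hypercube, lower bound, optimal design, separable covariance, variable selection.

## 1. Introduction

Runs of a computer model are expensive, and it is useful to know how much a given number of them can reveal. Kriging represents the output as a trend plus a Gaussian process. In blind kriging (Joseph, Hung, and Sudjianto (2008)) the terms of the trend are selected from a list of candidates. Hung (2011) made the selection by penalized likelihood, a method called *penalized blind kriging* (PBK), and stated oracle properties at the root-$N$ rate on a fixed domain. That theory takes the correlation to be product exponential, the design to be a complete lattice, and the information matrix of the candidates to grow like $N$. The accompanying simulations use Latin hypercubes. We ask how much can be gained by leaving the lattice, for any candidates whatever.

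With independent errors the rate cannot improve, because each run adds a bounded amount of information. This reasoning fails for deterministic outputs. Nearby runs form contrasts with very small variance, and a design can carry far more information than the sum of its parts.

Much is known about whether a trend coefficient can be estimated. Its information is bounded if the trend lies in the reproducing kernel Hilbert space of the process. This is the setting of classical design theory for correlated errors (Sacks and Ylvisaker (1966); Dette, Pepelyshev, and Zhigljavsky (2016)). Outside that space, generalized least squares is consistent along dense sequences of points (Bolin and Wallin (2024)), and Datta and Stein (2025) treat consistent estimability for random covariates. These results do not limit the rate over all designs. The upper bounds we know of use the smallest distance between runs (Narcowich, Ward, and Wendland (2006); Karvonen et al. (2020); Wenzel (2026)), and so deteriorate when runs cluster. Castruccio (2026) bounds information over all designs, but for covariance parameters, in a class that excludes separable models.

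We show that the best design of a fixed small size controls all larger designs. If the information from $N_0$ runs is bounded, then the information from $N$ runs is $O(N(\log N)^{m-1})$. Here $m$ is the number of factors of the correlation, each assumed to have finite non-integer smoothness, and $N_0=2^m$ for the correlation of Hung (2011). No other condition is placed on the trend or the design. The exponent $m-1$ cannot be lowered, whatever the dimensions and smoothness of the factors. For these trends, therefore, root-$N$ can be improved by at most $(\log N)^{(m-1)/2}$. Some of them achieve the full factor, and none improves on root-$N$ on a lattice.

Several tools come from other fields. The upper bound combines the counting scheme of range trees (Bentley (1980)) with the random ordering of Calinescu, Karloff, and Rabani (2005), as analyzed by Fakcharoenphol, Rao, and Talwar (2004). Lee and Naor (2005) used random partitions of this kind to extend Lipschitz functions. The case $m=1$ is close in spirit to the linear-size decompositions of Callahan and Kosaraju (1995) and Fefferman and Klartag (2009). Our examples use the point sets of Faure (1982) and Frolov (1976), with test functions modeled on those of Roth (1954).

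Section 2 sets out the model, and Section 3 states the bounds and their sharpness. The extremal Latin hypercubes are constructed in Section 4. Section 5 has examples, and Section 6 discusses limitations.

## 2. Trend Information

### 2.1. Kriging preliminaries

The input is $x=(x^{(1)},\ldots,x^{(m)})\in D=\prod_{i=1}^m[0,1]^{d_i}$. Computer experiments usually have all $d_i=1$, while $m=1$ gives isotropic models and $m=2$ gives separable space-time models. The output is

$$Y(x)=\beta_0+\sum_{k=1}^p\beta_kf_k(x)+Z(x),\tag{2.1}$$

where $p$ is fixed and $Z$ is a centered stationary Gaussian process with covariance $\sigma^2\psi$. Put $e_\omega(x)=\exp(2\pi\mathrm i\,\omega'x)$ and write $\psi(h)=\int e_\omega(h)s(\omega)\,d\omega$, with $s>0$.

A design $X$ is a finite subset of $D$, with correlation matrix $\Psi_X$. It is a *complete lattice* if $X=S_1\times\cdots\times S_m$, with any spacing. The information of $X$ about a trend $f$ is

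$$I_X(f)=f_X'\Psi_X^{-1}f_X,\qquad f_X=(f(x))_{x\in X}.$$

When the other terms of (2.1) are known, the best unbiased estimator of the coefficient of $f$ has variance $\sigma^2/I_X(f)$. With an unknown intercept, the information matrix $M$ of $\beta=(\beta_1,\ldots,\beta_p)'$ is given by $v'Mv=\min_{v_0}I_X(v_0+\sum_k v_kf_k)$.

A *functional* $\nu$ will mean a finite linear combination of point evaluations. Let

$$V(\nu)=\sigma^{-2}E|\nu(Z)|^2=\int|\nu(e_\omega)|^2s(\omega)\,d\omega .$$

By the Cauchy-Schwarz inequality,

$$I_X(f)=\max\{|\nu(f)|^2/V(\nu):\ \nu\ne0\text{ supported on }X\}.\tag{2.2}$$

Complex $\nu$ and $f$ may be used in (2.2). Thus $I_X^{1/2}$ is a seminorm that increases with $X$.

Hung (2011) assumes that $F'\Psi_X^{-1}F/N$ has a positive definite limit $C$, where $F$ is the model matrix. For the correlation used there, $I_X(1)\le\prod_i(1+\theta_i/2)$, so the intercept cannot satisfy this condition. We read it as a condition on the nonconstant columns.

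### 2.2. Regular candidates

We work under the first of the following assumptions. The second is the special case used by Hung (2011).

**Assumption 1.** $\psi(h)=\prod_{i=1}^m\psi_i(h^{(i)})$. The spectral density of $\psi_i$ lies between two positive multiples of $(1+|\omega|)^{-2\alpha_i-d_i}$, where $\alpha_i>0$ is not an integer.

**Assumption 2.** $m\ge2$, all $d_i=1$, and $\psi(h)=\exp(-\sum_i\theta_i|h^{(i)}|)$ with all $\theta_i>0$.

Assumption 1 holds for Matérn factors of non-integer smoothness $\alpha_i$. It holds for power exponential factors of exponent $0<a<2$, with $\alpha_i=a/2$, by the tail behavior of stable densities (Blumenthal and Getoor (1960)). Define

$$r_i=\lfloor\alpha_i\rfloor,\qquad N_0=\prod_{i=1}^m2\binom{r_i+d_i}{d_i},\qquad I_N^*(f)=\sup_{|X|\le N}I_X(f),\qquad R_N=N(\log 2N)^{m-1}.$$

If all $\alpha_i<1$, then $N_0=2^m$. Call $f$ *regular* if $I^*_{N_0}(f)<\infty$. If $f$ is not regular and the other terms are known, then $N_0$ runs determine its coefficient to any prescribed precision. The question of a best rate in $N$ therefore concerns regular candidates.

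Below, $c$ denotes positive constants that may change from line to line. They may depend on $\psi$, but never on $N$ or the design.

## 3. Asymptotic Properties

The first result says that every design is dominated by a moderate number of small designs, treated as independent experiments. All proofs are in the Appendix.

**Theorem 1.** *Under Assumption 1, for every design $X$ with $N$ runs there are at most $cR_N$ designs $X_t$, each with at most $N_0$ runs, such that*

$$I_X(f)\le c\sum_tI_{X_t}(f)\quad\text{for every function }f\text{ on }D.$$

*If $X$ is a complete lattice, $cN$ designs suffice. The constants depend only on $\psi$. In particular, for every $f$ and $N$,*

$$I_N^*(f)\le c\,N(\log2N)^{m-1}\,I^*_{N_0}(f).\tag{3.1}$$

This limits every selection procedure. Because the $X_t$ do not depend on $f$, we can also allow a candidate whose form is unknown when the runs are made.

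**Theorem 2.** *Suppose Assumption 1 holds. Let $f_1$ be a fixed measurable function, or a jointly measurable random function that is independent of $Z$ and revealed after the last run. Let the other candidates be fixed, and put $\kappa=\sup_{|X|\le N_0}E\,I_X(f_1)$. Let $N$ runs be chosen in any manner, possibly sequentially and at random. Then, even if all other parameters are known, every selection rule satisfies*

$$\Pr\nolimits_{\beta_1=0}(f_1\text{ is selected})+\Pr\nolimits_{\beta_1=b}(f_1\text{ is not selected})\ge\tfrac12\exp(-c\kappa b^2R_N/\sigma^2).$$

*For a complete lattice fixed in advance, $R_N$ can be replaced by $N$.*

Consistent selection of a regular candidate thus requires $|b|\sqrt{R_N}\to\infty$. The next result shows that the logarithm in (3.1) is needed in every model.

**Theorem 3.** *Under Assumption 1, there is a continuous regular $f$ with $I_N^*(f)\asymp N(\log N)^{m-1}$ as $N\to\infty$.*

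The full gain also occurs for candidates that satisfy the lattice hypotheses of Hung (2011), and it can be realized by a Latin hypercube. By this we mean an $N$-run design with one run in each of the $N$ equal strata of every axis.

**Theorem 4.** *Under Assumption 2, for every $p$ there are continuous regular candidates $f_1,\ldots,f_p$ and Latin hypercube designs $X_N$, none depending on $\theta$, such that the following hold as $N\to\infty$.*

(i) *On the lattices $\{0,1/n,\ldots,1\}^m$, both $F'\Psi^{-1}F/N$ (without the constant column) and $M/N$ converge to $C=\prod_i\{\pi/(4\theta_i)\}\,\mathrm{Id}_p$.*

(ii) *On $X_N$, every eigenvalue of $M$ is of exact order $N(\log N)^{m-1}$.*

Since $C$ is diagonal and the candidates are bounded, Assumptions 2 and 3 of Hung (2011) hold on these lattices for every active set.

Finally, PBK attains the bound of Theorem 2 in this example. Let $\tilde\beta$ be the generalized least squares estimator computed at any fixed positive value of the correlation parameter. Let $(\hat\theta,\hat\sigma^2)$ be any estimator with values in a fixed compact subset of $(0,\infty)^{m+1}$. Let $(\hat\beta_0,\hat\beta)$ maximize the log-likelihood at $(\hat\theta,\hat\sigma^2)$ minus the adaptive Lasso penalty $\lambda\sum_{k=1}^p|\beta_k|/|\tilde\beta_k|$ of Zou (2006). This includes joint maximization over the compact set.

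Write $\beta_{(1)}$ for the nonzero coefficients, $\beta_{(2)}$ for the rest, and $\beta_{\min}$ for the smallest absolute entry of $\beta_{(1)}$. The active set is fixed and nonempty, but $\beta_{(1)}$ may vary with $N$.

**Theorem 5.** *Take the model, candidates and designs $X_N$ of Theorem 4. If $\lambda\to\infty$ and $\lambda=o(\beta_{\min}\sqrt{R_N})$, then:*

(i) *with probability tending to one, $\hat\beta_{(2)}=0$ and $\hat\beta_{(1)}$ has the correct signs;*

(ii) $\hat\beta-\beta=O_p(R_N^{-1/2})$;

(iii) *if also $\hat\theta\to\theta$ in probability, then $\sigma^{-1}M_{11}^{1/2}(\hat\beta_{(1)}-\beta_{(1)})\to_D\mathcal N(0,\mathrm{Id})$.*

Such a $\lambda$ exists exactly when $\beta_{\min}\sqrt{R_N}\to\infty$, which is the necessary condition from Theorem 2.

## 4. New Design

We now describe the designs and candidates of Theorem 4. Each candidate contains about $(\log N)^{m-1}$ waves of different shapes that are aliased with one another on an oblique point lattice. One contrast collects all of them. Their amplitudes add, whereas for the noise only the variances add.

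Fix a totally real number field of degree $m$, for example the subfield of that degree in $\mathbb Q(\cos(2\pi/q))$, with $q\equiv1\pmod{2m}$ prime. Its $m$ real embeddings identify its ring of integers with a point lattice $\Lambda\subset\mathbb R^m$ containing $\mathbf 1=(1,\ldots,1)'$. Norms of algebraic integers are integers, so

$$\prod_i|y_i|\ge1\quad\text{for all }0\ne y\in\Lambda.\tag{4.1}$$

The Gram matrix of a basis of $\Lambda$ has integer entries. If $\Delta$ is its determinant, the dual lattice therefore satisfies $\Lambda^*\subset\Delta^{-1}\Lambda$. Put $P=2p+1$.

ALGORITHM: (*Latin hypercube design $X_N$, for large $N$*)

Step 1: Find the largest integer $l$ with $(\Delta P^{l+1})^m\le N$.

Step 2: Take all points of $\Gamma_l=P^{-l-1}\Lambda^*$ that lie in $[0,1)^m$.

Step 3: Add runs in any way that fills each empty stratum $[(t-1)/N,t/N)$ of each axis once.

By (4.1), two points from Step 2 differ by at least $1/N$ in every coordinate. They occupy different strata, so Step 3 is possible. Also $P^{ml}\asymp N$.

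Let $U\subset\Lambda$ be the group of units that have all coordinates positive and are congruent to $\mathbf 1$ modulo $P\Lambda$. It has finite index in the unit group. By Dirichlet's unit theorem, the coordinatewise logarithm maps $U$ bijectively onto a lattice of rank $m-1$ in the hyperplane where the coordinates sum to zero. Hence

$$U_l=\{u\in U:\ l/4\le\max_i|\log_Pu_i|\le l/2\}$$

has cardinality of order $l^{m-1}$ for large $l$. For $k=1,\ldots,p$, define

$$g_k(x)=\sum_{l\ge1}P^{-ml/2}\sum_{u\in U_l}2\cos(2\pi P^lk\,u'x),$$

$$w_k(x)=\prod_{i=1}^mW_k(x^{(i)}),\qquad W_k(t)=\sum_{j\ge0}2^{-(j+t+k/p)/2}\cos(2^{\,j+t+k/p}).$$

The candidates are $f_k=w_k+Kg_k$, with $K$ a sufficiently large constant. The term $w_k$ supplies the limit $C$. The term $g_k$ is negligible on equispaced lattices and supplies the gain on $X_N$.

## 5. Examples

### 5.1. Familiar trends

Suppose all $\alpha_i<1$. Then $f$ is regular exactly when, for every $A\subset\{1,\ldots,m\}$, its mixed difference with increments $h^{(i)}$, $i\in A$, is at most $c\prod_{i\in A}|h^{(i)}|^{\alpha_i}$ in absolute value. Necessity follows from (2.2). Sufficiency follows from (A.4), because the functionals there are mixed differences of this kind, suitably normalized.

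Under Assumption 2 with $m=2$, for instance, $\max(x^{(1)},x^{(2)})$ is regular. The sum of its double differences over the $n$ diagonal cells of side $1/n$ equals $-1$. This functional uses $3n+1$ runs and has $V=O(1/n)$. A strip along the diagonal thus gives information of order at least $N$, and by (3.1) it is optimal up to a factor of order $\log N$.

### 5.2. The Gaussian correlation

The only power exponential correlation excluded by Assumption 1 has $a=2$. No bound like (3.1) holds for it.

**Proposition 1.** *Let all $d_i=1$ and $\psi(h)=\exp(-\sum_i\theta_i|h^{(i)}|^2)$ with all $\theta_i>0$. For every real sequence $(b_N)$ there is a smooth $f$ with $b_N\le I_N^*(f)<\infty$ for all $N$.*

## 6. Discussion

Under Assumption 1, root-$N$ is the limit for regular candidates on complete lattices, and $\sqrt{N(\log N)^{m-1}}$ is the exact limit over all designs. The bound also applies to a deterministic simulator $y$. At fixed $\psi$, the likelihood estimate of $\sigma^2$ is at most $I_X(y)/N$. If $y$ is regular, this is $O((\log N)^{m-1})$ however the runs cluster.

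The extremal trends are built to show that the bound is sharp. They are not proposed for practical use, and the constants have not been optimized. Integer smoothness is not covered. We have not proved that the likelihood estimator of $\theta$ is consistent on $X_N$. Parts (i) and (ii) of Theorem 5 do not need this, and part (iii) assumes it.

## Appendix

We write $|\cdot|$ for the maximum norm of a vector, $|j|_1$ for the sum of a multi-index, and $\mathbb N=\{0,1,\ldots\}$. A family of real functions $(\varphi_t)$ is *dominated* by $c\psi$ if $\sum_t\nu(\varphi_t)^2\le cV(\nu)$ for all real functionals $\nu$. Equivalently, the kernel $c\psi(x-y)-\sum_t\varphi_t(x)\varphi_t(y)$ is positive semidefinite.

The first two lemmas concern a single factor, with parameters $d$, $\alpha$ and $r=\lfloor\alpha\rfloor$. Let $\|g\|_q$ be the largest absolute value on $[0,1]^d$ of the partial derivatives of $g$ of order at most $q$.

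**Lemma 1.** *If $\Phi$ is smooth and compactly supported, the functions $2^{-j\alpha}\Phi(2^jx-k)$, $j\in\mathbb N$, $k\in\mathbb Z^d$, are dominated by $c\psi$.*

**Proof of Lemma 1.** Put $G_j(u)=\nu(\Phi(2^j\cdot-u))$. Sobolev's inequality on unit cubes, Plancherel's identity and the rapid decay of $\hat\Phi$ give, for any $A$,

$$\sum_kG_j(k)^2\le c\|G_j\|_{H^d}^2\le c\,2^{-jd}\int(1+2^{-j}|\omega|)^{-A}|\nu(e_\omega)|^2d\omega .$$

For $A>2\alpha+d$ we have $\sum_j2^{-j(2\alpha+d)}(1+2^{-j}|\omega|)^{-A}\le c(1+|\omega|)^{-2\alpha-d}$. The claim follows. ∎

**Lemma 2.** *Let $S\subset[0,1]^d$ have $n$ points, carrying weights $w(x)\ge0$. There are at most $cn$ pairs $(\ell_t,\varphi_t)$ of functionals and functions with the following properties.*

(a) *$f=\sum_t\ell_t(f)\varphi_t$ on $S$, for every function $f$.*

(b) *The family $(\varphi_t)$ is dominated by $c\psi$.*

(c) $\sum_{x\in S}w(x)\,\#\{t:\varphi_t(x)\ne0\}\le c\log(2n)\sum_{x\in S}w(x)$.

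(d) *Each $\ell_t$ uses at most $2\binom{r+d}{d}$ points of $[0,1]^d$ and has $V(\ell_t)\le c$. For some $h=h(t)\in(0,1]$ and all smooth $g$,*

$$|\ell_t(g)|\le c\,h^{q-\alpha}\|g\|_q,\qquad q=r,\ r+1.\tag{A.1}$$

*The constants do not depend on $S$ or $w$.*

**Proof of Lemma 2.** *Construction.* Take a smooth $\eta$ supported in $(-1,1)^d$ whose integer translates sum to one. Put $h_j=2^{-j}$ and $\eta_{jk}(x)=\eta(2^jx-k)$. Let $S(x,h)$ be the set of points of $S$ within distance $h$ of $x$. Order $S$ uniformly at random. Whenever $\eta_{jk}$ is nonzero somewhere on $S$, let $z_{jk}$ be the first point of $S(kh_j,2h_j)$.

Choose $J\ge0$ so that distinct points of $S$ are more than $3h_J$ apart, and put $\epsilon=h_J/(2r+2)$. Let $T_zf$ be the polynomial of total degree at most $r$ that interpolates $f$ at the points

$$z+\epsilon(\pm\mu_1,\ldots,\pm\mu_d),\qquad\mu\in\mathbb N^d,\ |\mu|_1\le r.$$

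The signs are fixed, given $z$, so that these points lie in $[0,1]^d$. This is the standard unisolvent simplex grid, and $T_zf(z)=f(z)$.

On $S$, define $Q_jf=\sum_k\eta_{jk}T_{z_{jk}}f$. If $x\in S$ and $\eta_{Jk}(x)\neq0$, then $z_{Jk}=x$. Hence $Q_Jf=f$ on $S$, and telescoping gives

$$f=\sum_k\eta_{0k}T_{z_{0k}}f+\sum_{j<J}\sum_{k,l}\eta_{jk}\,\eta_{j+1,l}\,(T_{z_{j+1,l}}f-T_{z_{jk}}f)\quad\text{on }S.\tag{A.2}$$

Call $(j,k,l)$ *active at* $x\in S$ if $\eta_{jk}(x)\eta_{j+1,l}(x)\ne0$ and $z_{j+1,l}\ne z_{jk}$. Only triples active at some point contribute to (A.2). For each of them, write

$$T_{z_{j+1,l}}f-T_{z_{jk}}f=\sum_{|\mu|_1\le r}\ell_{jkl\mu}(f)\,h_j^\alpha(2^jx-k)^\mu,\qquad\varphi_{jkl\mu}=h_j^\alpha\,\eta_{jk}\,\eta_{j+1,l}\,(2^jx-k)^\mu.$$

Expand the boundedly many terms $\eta_{0k}T_{z_{0k}}f$ in powers of $x-k$ in the same way. This gives (a). Active triples have $|l-2k|\le2$, so the $\varphi_t$ come from finitely many functions $\Phi$, and Lemma 1 gives (b).

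*Proof of (c).* Suppose $(j,k,l)$ is active at $x$. The two sets from which $z_{jk}$ and $z_{j+1,l}$ are drawn both contain $S(x,h_{j+1})$ and both lie in $S(x,h_{j-2})$. If the first point of $S(x,h_{j-2})$ belonged to $S(x,h_{j+1})$, it would equal both $z_{jk}$ and $z_{j+1,l}$. Therefore

$$\text{the first point of }S(x,h_{j-2})\text{ lies outside }S(x,h_{j+1}).\tag{A.3}$$

This event has probability

$$1-\frac{|S(x,h_{j+1})|}{|S(x,h_{j-2})|}\le\log|S(x,h_{j-2})|-\log|S(x,h_{j+1})|.$$

The sum over $j$ is at most $3\log n$. For each $j$, at most $4^d$ triples are active at $x$. Thus (c) holds in expectation, and we fix an ordering for which it holds.

*The number of pairs.* Choose nested sets $S_i\subset S_{i+1}\subset S$, $i\in\mathbb Z$, with $S_i$ maximal among subsets whose pairwise distances exceed $h_i$. For $i\le0$ take one and the same singleton. Every point of $S$ is within $h_i$ of $S_i$.

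Let $(j,k,l)$ be active at $x$. By (A.3) there is $y\in S$ with $h_j/2<|x-y|\le4h_j$. Take points of $S_{j+2}$ within $h_j/4$ of $x$ and of $y$. They are distinct and less than $h_{j-3}$ apart, so they are not both in $S_{j-3}$. Hence some point of $S_{j+2}\setminus S_{j-3}$ lies within $6h_j$ of $kh_j$, and we charge the triple to it. A point belongs to $S_{j+2}\setminus S_{j-3}$ for at most five values of $j$, and for each it receives boundedly many charges. There are thus at most $cn$ pairs.

*Proof of (d).* The number of points is clear. Let $q\in\{r,r+1\}$, $h\ge\epsilon$ and $|x-z|\le ch$. Let $\tau$ be the Taylor polynomial of $g$ at $z$ of degree $q-1$, with $\tau=0$ if $q=0$. Then $|g-\tau|\le c\epsilon^q\|g\|_q$ on the interpolation grid, and the Lagrange basis polynomials are at most $c(h/\epsilon)^r$ at $x$. Since $T_z\tau=\tau$,

$$|T_zg(x)-g(x)|\le c(\epsilon^{q-r}h^r+h^q)\|g\|_q\le ch^q\|g\|_q .$$

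Apply this with $h=h_j$ to both interpolants, on a cube of side $h_j$ in $[0,1]^d$ with vertex $kh_j$. Equivalence of norms on polynomials of degree at most $r$ gives (A.1). The terms $\eta_{0k}T_{z_{0k}}f$ are covered by the same estimate with $h=1$. Finally, taking $g=e_\omega$,

$$V(\ell_t)\le c\int\min_{q=r,r+1}\{h(1+|\omega|)\}^{2(q-\alpha)}(1+|\omega|)^{-d}d\omega\le c,$$

because $r<\alpha<r+1$. ∎

**Proof of Theorem 1.** We show by induction on $m$ that $f=\sum_t\ell_t(f)\varphi_t$ on $X$ for all $f$, with at most $cR_N$ terms. Here $(\varphi_t)$ is dominated by $c\psi$, and each $\ell_t$ is a tensor product of $m$ functionals as in Lemma 2(d). For $m=1$ this is Lemma 2.

For $m>1$, write $x=(x^{(1)},\bar x)$ and $\psi=\psi_1\bar\psi$. Apply Lemma 2 to the projection of $X$ on the first factor, weighting each point by the number of runs above it. Let

$$\bar X_t=\{\bar x:\ (x^{(1)},\bar x)\in X\text{ and }\varphi_t(x^{(1)})\ne0\text{ for some }x^{(1)}\},$$

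and discard those $t$ for which it is empty. By (c), $\sum_t|\bar X_t|\le cN\log2N$.

Let $(\bar\ell_{tu},\bar\varphi_{tu})_u$ be the representation for $\bar X_t$ given by the induction hypothesis. Applying it to the function $\bar x\mapsto\ell_t(f(\cdot,\bar x))$ gives

$$f(x)=\sum_{t,u}(\ell_t\otimes\bar\ell_{tu})(f)\,\varphi_t(x^{(1)})\,\bar\varphi_{tu}(\bar x),\qquad x\in X.$$

The number of terms is at most $c\sum_t|\bar X_t|(\log2N)^{m-2}\le cR_N$. Products of positive semidefinite kernels are positive semidefinite. In that ordering, therefore,

$$\sum_t\varphi_t(x^{(1)})\varphi_t(y^{(1)})\sum_u\bar\varphi_{tu}(\bar x)\bar\varphi_{tu}(\bar y)\ \preceq\ c\sum_t\varphi_t(x^{(1)})\varphi_t(y^{(1)})\,\bar\psi(\bar x-\bar y)\ \preceq\ c\,\psi(x-y).$$

This completes the induction. If $X=S_1\times\cdots\times S_m$, take instead the tensor product of the representations for the $S_i$. It has at most $c\prod_i|S_i|=cN$ terms.

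For real $\nu$ supported on $X$,

$$\nu(f)^2\le\sum_t\ell_t(f)^2\sum_t\nu(\varphi_t)^2\le cV(\nu)\sum_t\ell_t(f)^2.$$

By (2.2),

$$I_X(f)\le c\sum_t\ell_t(f)^2.\tag{A.4}$$

Let $X_t$ be the support of $\ell_t$. Then $|X_t|\le N_0$. Since $V$ is multiplicative on tensor products, $\ell_t(f)^2\le V(\ell_t)I_{X_t}(f)\le cI_{X_t}(f)$. ∎

**Proof of Theorem 2.** Subtract the known terms of (2.1), and condition on $f_1$ and on any auxiliary randomization. Repeated runs may be discarded. The $t$th input $x_t$ is a function of the earlier outputs. Given those outputs, $Y(x_t)$ is normal under both hypotheses, with the same kriging variance $\sigma^2v_t$. The two means differ by $bu_t$, where $u_t$ is the error at $x_t$ of the kriging interpolant of $f_1$ from the earlier inputs.

The Cholesky factorization of $\Psi_X$ gives $\sum_tu_t^2/v_t=I_X(f_1)$. By the chain rule, the Kullback-Leibler divergence between the two joint laws of the data and $f_1$ is

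$$\mathrm{KL}(\Pr\nolimits_0\,\|\,\Pr\nolimits_b)=\frac{b^2}{2\sigma^2}E_0\,I_X(f_1).$$

When $\beta_1=0$, the design $X$ is independent of $f_1$. For each fixed $X$, Theorem 1 gives $E\,I_X(f_1)\le c\kappa R_N$, or $c\kappa N$ on a lattice. By the Bretagnolle-Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. ∎

We next record a test for regularity. For $q=(q_1,\ldots,q_m)$, let $\|g\|_q$ be the largest absolute value on $D$ of the derivatives of $g$ of order at most $q_i$ in each $x^{(i)}$.

**Lemma 3.** *Let $b_i>1$ and $f=\sum_{j\in\mathbb N^m}f_j$, with each $f_j$ smooth. If $\|f_j\|_q\le c\prod_ib_i^{\,j_i(q_i-\alpha_i)}$ for all $j$ and all $q$ with $q_i\in\{r_i,r_i+1\}$, then $f$ is continuous and regular.*

**Proof of Lemma 3.** The choice $q_i=r_i$ shows that the series converges uniformly. Let $\ell_t$ be as in (A.4), with scales $h_1,\ldots,h_m$. Applying (A.1) one factor at a time gives

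$$|\ell_t(f_j)|\le c\prod_i\min_{q_i=r_i,r_i+1}(h_ib_i^{\,j_i})^{q_i-\alpha_i}.$$

The sum over $j$ is bounded uniformly in the scales. Now use (A.4) with $N\le N_0$. ∎

**Proof of Theorem 3.** Put $\gamma_i=\alpha_i-r_i\in(0,1)$ and fix a prime $P\ge m$. For a constant $B$, put $b_i=B^{1/\gamma_i}$ and $b=\min_ib_i\ge B$. Since all $\gamma_i<1$, we can take $B$ so large that $B\ge4m$, $b\ge8P$ and $PB^2<b^2$. Let $A_n=\binom{n+m-1}{m-1}$ be the number of $j\in\mathbb N^m$ with $|j|_1=n$. Note that $A_{n+1}\le mA_n$. We first work on $[0,1]^m$.

*The points.* Expand a polynomial $\pi$ over $\mathbb F_P$ as $\pi(t)=\sum_sa_{is}(t-i)^s$, with digits $a_{is}\in\{0,\ldots,P-1\}$, for each $i=1,\ldots,m$. Put

$$x_i(\pi)=P^{-1}\sum_{s\ge0}a_{is}b_i^{-s}\in[0,1).$$

A *$j$-class* is a residue class modulo $\prod_i(t-i)^{j_i}$. It consists of the polynomials with given digits $a_{is}$, $s<j_i$. Within a $j$-class, $b_i^{j_i}|x_i(\pi)-x_i(\pi')|\le1$ for all $i$. For two different classes this quantity is at least $b_i/P-1\ge7$ for some $i$.

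Let $\Pi_n$ be the set of polynomials of degree less than $n$. For $\pi\in\Pi_n$, let $\chi_n(\pi)$ be $1$, $-1$ or $0$ according as the coefficient of $t^{n-1}$ is $0$, $1$ or neither. Define

$$\nu_n(g)=P^{-n}\sum_{\pi\in\Pi_n}\chi_n(\pi)\,g(x(\pi)).$$

If $|j|_1\ge n$, a $j$-class has at most one member in $\Pi_n$. If $|j|_1<n$, then

$$\chi_n\text{ sums to zero over the members in }\Pi_n\text{ of each }j\text{-class}.\tag{A.5}$$

Indeed, adding the monic polynomial $t^{n-1-|j|_1}\prod_i(t-i)^{j_i}$ preserves the class and shifts the coefficient of $t^{n-1}$ by one.

*The signal.* Take a smooth even $\eta$ with $0\le\eta\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $g=\sum_{j\ne0}g_j$, where

$$g_j(x)=B^{-|j|_1}\sum_{\pi\in\Pi_{|j|_1}}\chi_{|j|_1}(\pi)\prod_i\eta\big(b_i^{j_i}\{x_i-x_i(\pi)\}\big).$$

The summands of $g_j$ have disjoint supports, and $g_j(x(\pi))$ is constant on $j$-classes. So $\nu_n(g_j)$ is zero for $|j|_1<n$, by (A.5). It equals $(2/P)B^{-n}$ for $|j|_1=n$, and it is at most $(2/P)B^{-|j|_1}$ in absolute value otherwise. Hence

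$$\nu_n(g)\ge\frac2PB^{-n}A_n\Big\{1-\sum_{k\ge1}(m/B)^k\Big\}\ge cB^{-n}A_n.\tag{A.6}$$

*The noise.* Let $\tilde V(\nu)=\int|\nu(e_\omega)|^2\prod_i(1+|\omega_i|)^{-2\gamma_i-1}d\omega$ and $\eta_{j,u}(x)=\prod_i\eta(b_i^{j_i}x_i-u_i)$. Since $\hat\eta$ is positive near zero, keeping one term with $b_i^s\asymp1+|\omega_i|$ shows that

$$\sum_{s\ge0}B^{-2s}b_i^{-s}\hat\eta(\omega_i/b_i^s)^2\ge c(1+|\omega_i|)^{-2\gamma_i-1}.$$

Plancherel's identity then gives

$$\tilde V(\nu_n)\le c\sum_{j\in\mathbb N^m}B^{-2|j|_1}\int_{\mathbb R^m}\nu_n(\eta_{j,u})^2du.$$

The support of $\eta_{j,u}$ contains points from at most one $j$-class. If $|j|_1\ge n$, the integrand is at most $P^{-2n}$ and vanishes outside a set of measure $cP^n$. These terms contribute at most $cP^{-n}B^{-2n}A_n$ in total.

Now let $|j|_1=n-k$ with $k\ge1$. The integrand vanishes outside a set of measure $cP^{n-k}$, and the class involved has $P^k$ members in $\Pi_n$. Reveal the digits of $x_i(\pi)$ beyond the first $j_i$ one at a time. This writes $\eta(b_i^{j_i}x_i(\pi)-u_i)$ as a telescoping sum over $l_i\ge0$, whose $l_i$th term depends only on the first $j_i+l_i$ digits and is at most $cb^{-l_i}$ in absolute value.

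Multiply these sums over $i$. By (A.5), the terms with $|l|_1<k$ contribute nothing, so

$$|\nu_n(\eta_{j,u})|\le cP^{k-n}\sum_{|l|_1\ge k}b^{-|l|_1}\le cP^{k-n}A_kb^{-k}.$$

These $j$ therefore contribute at most $cP^{-n}B^{-2n}A_n\sum_kA_k^2(PB^2/b^2)^k$, and the series converges. With (A.6),

$$\nu_n(g)^2/\tilde V(\nu_n)\ge cP^nA_n.\tag{A.7}$$

*Return to $D$.* Identify $x_i$ with the first coordinate of $x^{(i)}$. Obtain $f$ and $f_j$ by integrating $g$ and $g_j$ from zero, $r_i$ times in each $x_i$. Since $B^{-j_i}=b_i^{j_i(r_i-\alpha_i)}$, and one derivative of $g_j$ in $x_i$ costs a factor $cb_i^{j_i}$, Lemma 3 shows that $f$ is continuous and regular.

Let $\nu_{n,\epsilon}$ apply $\nu_n$ after taking forward difference quotients of order $r_i$ and step $\epsilon$ in each $x_i$, with the other coordinates set to zero. For small $\epsilon$ it uses at most $P^n\prod_i(r_i+1)$ points of $D$, and $\nu_{n,\epsilon}(f)\to\nu_n(g)$ as $\epsilon\to0$. The quotients multiply $e_\omega$ by a factor of modulus at most $\prod_i|2\pi\omega_i|^{r_i}$. Integrating out the other frequency coordinates gives $V(\nu_{n,\epsilon})\le c\tilde V(\nu_n)$.

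Take the largest $n$ with $P^n\prod_i(r_i+1)\le N$. Then (A.7) gives $I_N^*(f)\ge cR_N$ for large $N$. The reverse inequality is (3.1). ∎

**Proof of Theorem 4.** The positive frequencies of $g_k$ are the vectors $\omega=P^lku$, $u\in U_l$. Their coordinates are at least one, and their coefficients are $P^{-ml/2}=k^{m/2}\prod_i\omega_i^{-1/2}$. Their logarithms are distinct points of a translated lattice in $\mathbb R^m$, so each dyadic box $\prod_i[2^{j_i},2^{j_i+1})$ contains boundedly many of them. Grouping by boxes, Lemma 3 with $b_i=2$ shows that $g_k$ is continuous and regular. The lemma applies directly to $w_k$.

*Part (i).* Take one axis, with parameter $\theta$, and put $\rho=e^{-\theta/n}$ and $f_t=f(t/n)$. The Markov property (Ying (1993)) gives

$$f'\Psi^{-1}g=f_0g_0+\sum_{t=1}^n\frac{(f_t-\rho f_{t-1})(g_t-\rho g_{t-1})}{1-\rho^2}.\tag{A.8}$$

The correlation matrix of the lattice is the Kronecker product of $m$ such matrices. Write $\delta_tf=f_t-f_{t-1}$. We claim that

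$$\sum_{t=1}^n\delta_tW_k\,\delta_tW_{k'}\to\frac\pi2\,1\{k=k'\}.\tag{A.9}$$

The terms of $W_k$ are $v_a(x)=(a2^x)^{-1/2}\cos(a2^x)$ with $a=2^{j+k/p}$. They satisfy $\sqrt n|\delta_tv_a|\le c\min(a/n,n/a)^{1/2}$. Up to an error $O(L^{-1/2})$ we may therefore keep only $a\in[n/L,nL]$, with $L$ fixed. Put $x=(t-1)/n$ and $z=a2^x(\log2)/n$. Then

$$\sqrt n\,\delta_tv_a=\{(\log2)/z\}^{1/2}\,\mathrm{Re}\{e^{\mathrm ia2^x}(e^{\mathrm iz}-1)\}+O(1/n).$$

A product of two such terms has phases $(a\pm a')2^x$, with amplitudes of bounded size and variation. Each $a\pm a'$ is zero or of exact order $n$. In the latter case the phase has second derivative of exact order $1/n$ in $t$. Van der Corput's second derivative test (Graham and Kolesnik (1991, Thm. 2.2)) then bounds every partial sum of the exponentials by $O(\sqrt n)$. After summation by parts, these terms have average $o(1)$ over $t$.

A zero phase requires $a=a'$, and hence $k=k'$. The corresponding average is

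$$\int_0^1\frac{(1-\cos z)\log2}{z}\,dx+o(1)=\int_{a(\log2)/n}^{2a(\log2)/n}\frac{1-\cos z}{z^2}\,dz+o(1).$$

These intervals are adjacent as $j$ varies, and $\int_0^\infty(1-\cos z)z^{-2}dz=\pi/2$. Letting $n\to\infty$ and then $L\to\infty$ proves (A.9).

Since $1-\rho=O(1/n)$ and $1-\rho^2\sim2\theta/n$, (A.8) and (A.9) give $W_k'\Psi^{-1}W_{k'}/n\to\{\pi/(4\theta)\}1\{k=k'\}$. Taking products over the axes yields the limit $C$ for $w_1,\ldots,w_p$.

By (A.8), the one-dimensional information of $e_\omega$ is at most $c\min(\omega,n)^2$ for $\omega\ge1$. The triangle inequality gives

$$\{I_X(g_k)/N\}^{1/2}\le c\sum_\omega\prod_i\min(\omega_i/n,\,n/\omega_i)^{1/2},$$

summed over the positive frequencies of $g_k$. Those outside $[n/L,nL]^m$ contribute $O(L^{-1/2})$. A frequency inside would have $P^lk\ge n/L$ and $P^{l/4}\le\max_i\omega_i/\min_i\omega_i\le L^2$, which is impossible for large $n$. Thus $I_X(g_k)=o(N)$, and $F'\Psi^{-1}F/N\to C$.

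By (A.8), the entries of $\Psi^{-1}1$ are positive with bounded sum, and $I_X(1)\ge1$. The candidates are bounded, so $M=F'\Psi^{-1}F+O(1)$.

*Part (ii).* The upper bound follows from Theorem 1. For the lower bound, let $l$ be as in Step 1. Take a smooth $\eta$ compactly supported in $(0,1)^m$ with integral one. Define functionals on $X_N$ by

$$\nu_k(f)=\det(\Gamma_l)\sum_{x\in\Gamma_l}\eta(x)\,e_{-P^lk\mathbf 1}(x)\,f(x),\qquad k=1,\ldots,p,$$

where $\det(\Gamma_l)$ is the volume of a fundamental cell. Poisson summation gives

$$\nu_k(e_\omega)=\sum_{y\in H_{lk}}\hat\eta(y-\omega),\qquad H_{lk}=P^l(k\mathbf 1+P\Lambda).\tag{A.10}$$

An integer multiple $k\mathbf 1$ lies in $P\Lambda$ only if $P$ divides $k$. Hence the sets $H_{lk}$, for $l\ge1$ and $0<|k|\le p$, are pairwise disjoint and omit zero. By (4.1), the points of each are at least one apart.

We first bound the variance. The sum $\sum_{y}|\hat\eta(y-\omega)|$ is bounded, and $s(\omega)\le c\prod_i(1+|\omega_i|)^{-2}$. The rapid decay of $\hat\eta$ gives

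$$V(\nu_k)\le c\sum_{y\in H_{lk}}\int|\hat\eta(y-\omega)|s(\omega)\,d\omega\le c\sum_{0\ne y\in P^l\Lambda}\prod_i(1+|y_i|)^{-2}.$$

By (4.1), an axis-parallel box of volume less than $P^{ml}$ contains at most one point of $P^l\Lambda$. The box $\prod_i[-2^{j_i},2^{j_i}]$ contains no nonzero point if $2^{|j|_1}<P^{ml}$, and at most $c2^{|j|_1}P^{-ml}$ points otherwise. Thus

$$V(\nu_k)\le cP^{-ml}\sum_{j\in\mathbb N^m:\ 2^{|j|_1}\ge P^{ml}}2^{-|j|_1}\le c\,v_l,\qquad v_l=P^{-2ml}l^{m-1}.\tag{A.11}$$

Next let $\omega$ be zero, or a frequency $\pm P^{l'}k'u$ of some $g_{k'}$. In the latter case $\omega\in H_{l',\pm k'}$, so $\omega\in H_{lk}$ exactly when $l'=l$, $k'=k$ and the sign is positive.

For large $l$, every $y\in H_{lk}$ other than $\omega$ satisfies $|y-\omega|\ge P^{l/2}$. If $l'\ge l/2$, this holds because $y-\omega$ is a nonzero point of $P^{\min(l,l')}\Lambda$. If $l'<l/2$ or $\omega=0$, it holds because $|\omega|\le pP^{3l/4}$ and $|y|\ge P^l$. By (A.10), $\nu_k(e_\omega)=1\{\omega\in H_{lk}\}+O(P^{-ml})$, uniformly over these $\omega$. The coefficients of $g_{k'}$ are summable, so

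$$\nu_k(g_{k'})=a_l1\{k=k'\}+O(P^{-ml}),\qquad a_l=P^{-ml/2}|U_l|,\tag{A.12}$$

and $\nu_k(1)=O(P^{-ml})$. Replace $\nu_k(f)$ by $\nu_k(f)-\nu_k(1)f(0)$. Since $0\in X_N$, the new functional is supported on $X_N$. It annihilates constants and still satisfies (A.11) and (A.12).

Note that $a_l^2\asymp v_lR_N$. Because $w_{k'}$ is regular, Theorem 1 gives

$$|\nu_k(w_{k'})|^2\le V(\nu_k)I_{X_N}(w_{k'})\le ca_l^2.$$

The matrix $(\nu_k(f_{k'}))_{k,k'}$ therefore equals $a_l\{K\,\mathrm{Id}_p+G_l+o(1)\}$, where $G_l$ is bounded and does not depend on $\theta$ or $K$. Fix $K\ge2+\limsup_l\|G_l\|$. For large $l$ the smallest singular value of this matrix is at least $a_l$.

So for any Euclidean unit vector $v$ and any $v_0$, some $k$ has $|\nu_k(v_0+\sum_{k'}v_{k'}f_{k'})|^2\ge a_l^2/p$. By (2.2) and (A.11), $v'Mv\ge cR_N$. ∎

**Proof of Theorem 5.** Let $L$ be an $(N-1)\times N$ matrix of full rank with $L1=0$, and let $F$ hold the nonconstant columns. Let $\vartheta$ range over a compact box in $(0,\infty)^m$ containing $\theta$, the values of $\hat\theta$, and the value used for $\tilde\beta$. Put

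$$\Sigma_\vartheta=L\Psi(\vartheta)L',\qquad M(\vartheta)=(LF)'\Sigma_\vartheta^{-1}LF,\qquad\xi(\vartheta)=(LF)'\Sigma_\vartheta^{-1}LZ_{X_N}.$$

Then $M(\theta)=M$ and $\xi(\theta)\sim\mathcal N(0,\sigma^2M)$.

The spectral density $\prod_i2\vartheta_i/(\vartheta_i^2+4\pi^2\omega_i^2)$ is comparable to $s$, and each of its derivatives in $\vartheta$ is bounded by a multiple of $s$. Hence $\Sigma_\theta^{-1/2}\Sigma_\vartheta\Sigma_\theta^{-1/2}$, its inverse, and their derivatives of any fixed order are bounded in operator norm, uniformly in $N$ and $\vartheta$. It follows that $M(\vartheta)$ has eigenvalues of order $R_N$ and derivatives $O(R_N)$, and that $\xi(\vartheta)$ and each of its derivatives have second moment $O(R_N)$. By Sobolev's inequality on the box,

$$\sup_\vartheta\{|\xi(\vartheta)|+|\nabla\xi(\vartheta)|\}=O_p(\sqrt{R_N}).\tag{A.13}$$

In particular $\tilde\beta-\beta=O_p(R_N^{-1/2})$.

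Write $\hat M=M(\hat\theta)$ and $\hat\xi=\xi(\hat\theta)$. After the intercept is profiled out, $\hat\beta$ is the unique minimizer over $b$ of

$$\tfrac12(b-\beta)'\hat M(b-\beta)-\hat\xi'(b-\beta)+\hat\sigma^2\lambda\sum_k|b_k|/|\tilde\beta_k|.$$

Consider the point

$$b_{(2)}=0,\qquad b_{(1)}=\beta_{(1)}+\hat M_{11}^{-1}(\hat\xi_{(1)}-\hat\sigma^2\lambda\zeta),\qquad\zeta_k=\mathrm{sign}(\beta_k)/|\tilde\beta_k|.$$

The conditions on $\lambda$ imply $\beta_{\min}\sqrt{R_N}\to\infty$ and $\lambda\zeta=o_p(\sqrt{R_N})$. Hence $b-\beta=O_p(R_N^{-1/2})$, and $b_{(1)}$ has the correct signs with probability tending to one.

For an inactive $k$, the $k$th entry of $\hat\xi-\hat M(b-\beta)$ is $O_p(\sqrt{R_N})$, while $\lambda/(|\tilde\beta_k|\sqrt{R_N})\to\infty$ in probability. So $b$ satisfies the Karush-Kuhn-Tucker conditions with probability tending to one. This proves (i) and (ii).

If $\hat\theta\to\theta$ in probability, then $\hat M=M+o_p(R_N)$, and (A.13) gives $\hat\xi=\xi(\theta)+o_p(\sqrt{R_N})$. Thus $\hat\beta_{(1)}-\beta_{(1)}=M_{11}^{-1}\xi_{(1)}(\theta)+o_p(R_N^{-1/2})$, which proves (iii). ∎

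**Proof of Proposition 1.** First let $m=1$ and let $f_0$ be smooth. Express $I_X(f_0)$ in the basis of successive divided differences at the ordered nodes. These divided differences, and their covariance matrix under $Z$, extend continuously to coincident nodes. The matrix stays nonsingular, because distinct derivative evaluations are linearly independent and $s>0$. By compactness, $I_N^*(f_0)<\infty$.

Letting all nodes tend to zero in the highest divided difference gives

$$I_N^*(f_0)\ge f_0^{(N-1)}(0)^2\Big/\int(2\pi\omega)^{2N-2}s(\omega)\,d\omega .$$

By Borel's lemma the derivatives of $f_0$ at zero can be prescribed, so the right side can be made at least $b_N$ for all $N$.

For general $m$, take $f(x)=f_0(x^{(1)})$. The lower bound persists. Any design lies in the product of its $m$ projections, on which the information of $f$ factors into one-dimensional terms. Hence $I_N^*(f)<\infty$. ∎
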